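# Retaining √n Examples Is Necessary and Sufficient for Convex Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise loss can be evaluated only when two examples are available together, so a streaming learner has to retain raw data. Yang et al. (2021) showed that a buffer of size one attains the optimal excess risk $O(1/\sqrt n)$, but all $n$ examples pass through that buffer. They asked what happens when the current example is paired with some other earlier example, such as the first. We determine how much data must be retained. Suppose the buffer holds $s$ examples at a time and admits $R$ in total. For convex Lipschitz losses in any dimension, the minimax excess risk is of order $1/\sqrt{\min\{n,sR\}}$, up to a squared logarithm that disappears for smooth losses. Thus it is enough to store the first $\sqrt n$ examples, where earlier bounds give only $n^{-1/4}$. The algorithm gives some pairs negative weight and uses momentum and variance reduction at every dyadic time scale. The lower bound allows data-dependent buffer policies, unlimited computation and any prescribed amount of working memory. As an application, we obtain the minimax rate of locally private pairwise learning with $s$ public examples, which can be worth $s^2$ samples.

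## 1 Introduction

In AUC maximization, ranking and metric learning, a model $w$ is judged on pairs of examples. The goal is to minimize
$$F(w)=\mathbb E f(w;Z,Z'),\qquad Z,Z'\sim\rho\ \text{ independent},$$
from a stream $z_1,\dots,z_n$ drawn independently from $\rho$. Online methods pair each new example with earlier ones held in a buffer [11, 16, 21].

The central question for these methods is how much of the past they need. Kar et al. [11] proved an excess risk bound of order $1/\sqrt s$ for a buffer of size $s$. Yang, Lei, Wang, Yang and Ying [18] obtained the optimal rate $1/\sqrt n$ with $s=1$ by pairing $z_t$ with $z_{t-1}$. That buffer is small, but it stores every example in turn. The conclusion of [18] asks whether the guarantees survive when the partner is an arbitrary earlier example, for instance always the first one.

This question separates two resources: the *capacity* $s$ of the buffer, and the *retention* $R$, which is the number of examples that ever enter it. The general guarantees we know of are no better than $1/\sqrt R$. That rate looks unavoidable, since every usable pair contains one of $R$ examples. We show that it can be improved quadratically. Our contributions are as follows.

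- **Upper bound.** We give a one-pass algorithm with excess risk $\tilde O(1/\sqrt{\min\{n,sR\}})$ for all convex Lipschitz pairwise losses. The bound is dimension-free, and for smooth losses its leading term has no logarithm. Each arriving example is paired with at most one stored example. The algorithm also uses pairs inside the buffer, and it makes $O(1)$ gradient or proximal evaluations per arrival.

- **Lower bound.** We prove a matching $\Omega(1/\sqrt{\min\{n,sR\}})$ bound for learners that know the loss, see the raw data and choose adaptively what to store. So one fixed partner fails for every algorithm, about $\sqrt n$ fixed partners succeed, and no policy succeeds with fewer retained examples.

- **Local privacy.** With $s$ public examples, $n$ users under $\epsilon$-local differential privacy and $d$ parameters, the minimax excess risk is
$$\tilde\Theta\Big(\min\Big\{\frac1{\sqrt s},\ \frac1s+\frac{\sqrt d}{\epsilon\sqrt n}\Big\}\Big).$$
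In the worst case, the private data alone permit no learning and the public data alone give $1/\sqrt s$. Together they give $\tilde O(1/s)$ once there are enough users.

Section 2 gives motivation and reviews earlier work. Section 3 presents the algorithms and Section 4 states the guarantees. Section 5 treats local privacy and Section 6 concludes. The proofs are in the appendices.

## 2 Motivating Examples and Related Work

### 2.1 Motivating Examples

**Reference sets.** A ranking or similarity model is often trained against a fixed panel of records. Other records may be processed on arrival but may not be kept. Such a *frozen buffer* has $R=s$.

**Local privacy.** If each user randomizes her own data, nobody ever holds two private examples. A user can still pair her example with those of a few volunteers who have made theirs public.

**Data at two sites.** If positive and negative examples belong to different institutions, every pair in the AUC objective crosses between them. The cost is then the amount of data exchanged.

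### 2.2 Related Work

Buffered online pairwise learning was developed in [11, 16, 21], and [18] settled the case $s=1$, $R=n$. Special losses, such as the square loss for AUC, need no buffer [19]. Our results concern the class of all convex Lipschitz losses.

Learning from overlapping pairs has also been studied through weighted empirical risk minimization [15, 17]. The bounds of Wang, Guo and Ramon [15] use the fractional matching number of the observed pairs as the sample size. Here that number is at most $R$.

Our starting point is a debiasing identity based on Hoeffding's decomposition [9]. Gopalan, Meka, Raghavendra, Singhal and Wigderson [8] used it to estimate a *single expectation* across two parties to accuracy $\alpha$ by exchanging $O(1/\alpha)$ samples. They also proved a product trade-off between the two parties' message lengths. Our estimator (1) is a sampled, vector-valued form of theirs. Optimization requires many adaptively chosen expectations, and our main technical result is that all of them together cost only a squared logarithm more than one.

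The optimizer draws on SVRG [10], the snapshot momentum of Katyusha [1], nested and tree-based variance reduction [2, 22], and acceleration after smoothing [13]. Estimators whose error is inversely proportional to their cost also occur in quantum optimization [14, 20], with dimension-dependent costs. What we add is a momentum term and a proximal term for each level of the tree. Together they cancel the variance at all levels.

Bell et al. [5] and Ghazi et al. [7] estimate pairwise statistics under local privacy, with guarantees that depend on the structure of the kernel. The private learning algorithms of [18] assume a trusted curator. For pointwise losses, Lowy et al. [12] showed that the optimal worst-case rate is attained either by ignoring the private data or by treating all data as private. Theorem 5 shows that this fails for pairwise losses.

## 3 Proposed Algorithms for Pairwise Learning

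Let $\mathcal Z$ be the example space, and let $\mathcal W\subset\mathbb R^d$ be closed and convex with diameter at most $D$. Write $\Pi_{\mathcal W}$ for the Euclidean projection and $w^*$ for a minimizer of $F$ on $\mathcal W$. The constant $G$ is the Lipschitz constant of the loss. We do not assume that $f$ is symmetric in its two examples.

**Definition 1.** Let $1\le s\le R$. An *$(s,R)$-learner* knows $f$ and reads the stream once. Between arrivals it keeps a buffer of raw examples with their arrival times, and a working memory. When $z_t$ arrives, it may perform any computation on $t$, $z_t$, the buffer, the working memory and a random seed that it can always reread. It then updates the working memory, may delete buffered examples and may admit $z_t$. On every stream, the buffer holds at most $s$ examples at a time and admits at most $R$ in total. The output is a function of the final buffer, the working memory and the seed.

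**Signed estimator.** Let $h:\mathcal Z\times\mathcal Z\to\mathbb R^d$. A *block of size $q$* stores two groups $A,A'$ of $q$ fresh examples each. Each stored example $a$ is then paired with its own $q$ fresh arrivals $z_{a,1},\dots,z_{a,q}$, which are not stored. The block returns
$$\hat h=\frac1{q^2}\Big[\sum_{a\in A}\sum_{j=1}^q h(a,z_{a,j})+\sum_{a'\in A'}\sum_{j=1}^q h(z_{a',j},a')-\sum_{a\in A,\,a'\in A'}h(a,a')\Big].\tag{1}$$
The subtracted sum removes the individual effect of each stored example. The optimizer uses only the following property.

**Definition 2.** A *$(B,\sigma)$-estimator* answers a sequence of calls $\mathrm{Est}(h,b)$ with $\sup\|h\|\le2G$. The positive integers $b$ are fixed in advance and sum to at most $B$. Each $h$ may depend on earlier answers. Conditionally on those answers, the new answer $\hat h$ has mean $\mathbb Eh:=\mathbb Eh(Z,Z')$ and satisfies
$$\mathbb E\|\hat h-\mathbb Eh\|^2\le\frac{\mathbb E\|h(Z,Z')\|^2}{b^2}+\frac{\sigma^2}{bB}.\tag{2}$$

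Buffers give $\sigma=0$. The second term accommodates privacy noise.

**Multiscale momentum.** For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$. Put
$$P(t)=\{t-2^k:0\le k\le\nu(t)\},\qquad c_t=|P(t)|,\qquad \pi(t)=t-2^{\nu(t)}.$$
We write $\nabla f(w)$ for the function $(z,z')\mapsto\nabla f(w;z,z')$.

> **Algorithm 1: One Epoch of Multiscale Accelerated Descent**
>
> **Inputs:** $x_0\in\mathcal W$, an integer $K\ge0$, smoothness $L$.
>
> 1. Set $T=2^K$, $M_K=(K+1)T$, $\gamma=\frac{T}{8(K+1)}$ and $\lambda=4L/\gamma$.
> 2. Set $v_0=y_0=x_0$ and $g_0=\mathrm{Est}(\nabla f(x_0),M_K)$.
> 3. For $t=1,\dots,T$, let $\bar x_t,\bar v_t$ be the averages of $x_r,v_r$ over $r\in P(t)$, and set
> $$\begin{aligned}y_t&=(\bar v_t+\gamma c_t\bar x_t)/(1+\gamma c_t),\\ g_t&=g_{\pi(t)}+\mathrm{Est}\big(\nabla f(y_t)-\nabla f(y_{\pi(t)}),\,4\cdot2^{\nu(t)}\big),\\ v_t&=\Pi_{\mathcal W}\big(\bar v_t-g_t/(\lambda c_t)\big),\\ x_t&=(v_t+\gamma c_t\bar x_t)/(1+\gamma c_t).\end{aligned}$$
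>
> **Output:** $\frac1T\sum_{t=1}^Tx_t$.

> **Algorithm 2: Multiscale Accelerated Descent**
>
> **Inputs:** budget $B$, smoothness $L$, any $w\in\mathcal W$.
>
> 1. For $K=0,1,2,\dots$, while $10M_K\le B$, replace $w$ by the output of Algorithm 1 on $(w,K,L)$.
>
> **Output:** $\hat w=w$.

**Remark 1.** Step $t$ needs only the iterates indexed by the last multiple of $2^k$ before $t$, for each $k\le K$. The algorithm therefore keeps $O(\log(2+B))$ vectors in working memory.

## 4 Generalization Analysis

**Assumption 1.** One of the following holds for all $z,z'$.

- **(A1)** $f(\cdot;z,z')$ is convex and $G$-Lipschitz on $\mathcal W$.
- **(A2)** $f(\cdot;z,z')$ is convex and $L$-smooth on $\mathbb R^d$, and its gradient has norm at most $G$ on $\mathcal W$.

Under (A1), we run the algorithm on the Moreau envelope
$$f_L(w;z,z')=\min_{u\in\mathcal W}\Big\{f(u;z,z')+\frac L2\|w-u\|^2\Big\}.$$
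One gradient of $f_L$ costs one proximal evaluation of the loss on a single pair.

### 4.1 Excess Generalization Error

Throughout, $N=\min\{n,sR\}$, and $O(\cdot)$ hides only absolute constants.

**Theorem 1 (Nonsmooth Problems).** *Under (A1), there is an $(s,R)$-learner that makes $O(1)$ proximal evaluations per arrival and satisfies*
$$\mathbb E F(\hat w)-F(w^*)=O\Big(\frac{GD\log^2(2N)}{\sqrt N}\Big).$$
*If $R=s$, its buffer can be frozen at the first $s$ examples.*

**Theorem 2 (Smooth Problems).** *Under (A2), the same holds with gradient evaluations in place of proximal evaluations, and*
$$\mathbb E F(\hat w)-F(w^*)=O\Big(\frac{GD}{\sqrt N}+\frac{LD^2\log^4(2N)}{N}\Big).$$

**Theorem 3 (Lower Bound).** *Let $\mathcal W$ be the centered ball of diameter $D$ in any dimension $d\ge1$. For all $n,s,R$ and $\Lambda$, there is an $m$, polynomial in $n$ and $\Lambda$, with the following property. For the linear loss*
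$$f(w;z,z')=G\,w_1\operatorname{sign}\langle z,z'\rangle,\qquad z,z'\in\mathbb R^m,$$
*every $(s,R)$-learner with $\Lambda$ bits of working memory has, for some $\rho$,*
$$\mathbb E F(\hat w)-F(w^*)\ge\frac{GD}{200\sqrt N}.$$

**Remark 2.** The optimal rate $1/\sqrt n$ requires $sR=\Omega(n)$, and hence $R=\Omega(\sqrt n)$. The algorithm of [18] lies at one end of the curve $sR=n$, and a frozen buffer of $\sqrt n$ examples lies at the other. For a frozen buffer with $s\le\sqrt n$, the bound $O(1/\sqrt s)$ improves to $\tilde\Theta(1/s)$.

**Remark 3.** A lower bound must take examples that are large relative to the working memory, since otherwise that memory is a second buffer. Our learners are covered by Theorem 3. Their stored vectors are bounded and their updates are Lipschitz, with constants independent of $\mathcal Z$. Rounding therefore changes their risk by an arbitrarily small amount, using a number of bits independent of $\mathcal Z$.

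### 4.2 Gradient Estimation Error

**Lemma 1.** *An $(s,R)$-learner can implement a $(\sqrt N/12,\,0)$-estimator with at most two evaluations of $h$ per arrival. If $R=s$, its buffer can be frozen.*

**Remark 4.** The negative sign in (1) matters. Take $h(z,z')=\varphi(z)+\varphi(z')$ and any fixed convex combination of pairs that touch a frozen buffer. The weights falling on the $s$ stored examples sum to at least one, so the variance is at least $\operatorname{Var}(\varphi)/s$.

### 4.3 Optimization Error

**Theorem 4.** *Run Algorithm 2 with a $(B,\sigma)$-estimator, and let $\ell=\log(2+B)$.*

*(a) Under (A2),*
$$\mathbb EF(\hat w)-F(w^*)=O\Big(\frac{(G+\sigma)D}{B}+\frac{\sigma^2}{L}+\frac{LD^2\ell^4}{B^2}\Big).$$

*(b) Under (A1), running it on $f_L$ with $L=(G+\sigma)B/(D\ell^2)$ gives*
$$\mathbb EF(\hat w)-F(w^*)=O\big((G+\sigma)D\ell^2/B\big).$$

**Remark 5.** Standard methods lose much or all of the gain in (2). Take $G=D=1$, $\sigma=0$ and $T$ calls of size $B/T$. The usual bound for SGD is $1/\sqrt T+\sqrt T/B$, which is at best $B^{-1/2}$. Smoothing and acceleration give $1/T+\sqrt T/B$, which is at best $B^{-2/3}$. Minimizing one signed empirical risk is also problematic: that objective is not convex, so the usual stability bounds do not apply.

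In Algorithm 1, a gradient correction that is reused for $2^k$ steps receives a budget proportional to $2^k$. By (2), its variance then falls exactly as fast as its squared influence grows. Each level of the tree consequently costs only $O(T)$.

## 5 Application: Locally Private Pairwise Learning with Public Examples

A server holds $s\ge1$ public examples, and each of $n$ users holds one private example. All are drawn independently from $\rho$.

**Definition 3.** In an *$\epsilon$-locally private protocol*, user $t$ sends one message drawn from a channel $Q_t(\cdot\mid z_t)$. The channel may depend on the public examples and on earlier messages. It satisfies $Q_t(S\mid z)\le e^\epsilon Q_t(S\mid z')$ for all $z,z'$ and all events $S$.

**Theorem 5.** *Let $0<\epsilon\le1$ and*
$$\Psi=\min\Big\{\frac1{\sqrt s},\ \frac1s+\frac{\sqrt d}{\epsilon\sqrt n}\Big\}.$$

*(a) There is an $\epsilon$-locally private protocol with expected excess risk $O(GD\Psi\log^2(2s))$ under (A1). Under (A2), there is one with expected excess risk $O(GD\Psi+LD^2\Psi^2\log^4(2s))$.*

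*(b) Let $\mathcal W$ be the centered ball of diameter $D$. There are an example space and a $G$-Lipschitz linear loss for which every $\epsilon$-locally private protocol has expected excess risk $\Omega(GD\Psi)$ for some $\rho$.*

**Remark 6.** About $\epsilon\sqrt{n/d}$ volunteers thus suffice to reach the locally private *pointwise* rate $\sqrt d/(\epsilon\sqrt n)$, up to logarithms. Learning from the volunteers alone would require the square of that number.

**Remark 7.** The proof of Theorem 4 does not use the law of $(Z,Z')$, so it also applies to data at two sites. For a call of size $b$, each site sends $b$ random examples, and the other site averages $h$ over those examples and its own data. Subtracting the average over the $b^2$ exchanged pairs gives (2) with $\sigma=0$, because only the last sum in (3) below remains. Excess risk $GD\alpha$ is therefore attainable by exchanging $O(\alpha^{-1}\log^2(2/\alpha))$ examples and vectors. This extends the estimation result of [8] to convex optimization.

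## 6 Conclusion

The accuracy of convex pairwise learning is governed by the product of buffer capacity and retention, until that product reaches the sample size. The same mechanism determines the value of public examples under local privacy.

Three questions remain. We do not know whether the squared logarithm in Theorem 1 is necessary. We also do not know whether one subgradient per pair can replace the proximal evaluation. Finally, our guarantees are in expectation, and the optimal dependence on the confidence level is open.

## A Proof of the Gradient Estimation Error (Lemma 1)

Write the Hoeffding decomposition
$$h(z,z')=\mu+h_1(z)+h_2(z')+h_{12}(z,z'),$$
where $\mu=\mathbb Eh$, $h_1(z)=\mathbb Eh(z,Z')-\mu$ and $h_2(z')=\mathbb Eh(Z,z')-\mu$. The remainder $h_{12}$ has mean zero in each argument. Substituting in (1) gives
$$\begin{aligned}q^2(\hat h-\mu)={}&\sum_{a,j}\big[h(a,z_{a,j})-\mu-h_1(a)\big]\\&+\sum_{a',j}\big[h(z_{a',j},a')-\mu-h_2(a')\big]-\sum_{a,a'}h_{12}(a,a').\end{aligned}\tag{3}$$

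Each term in the first two sums has mean zero over its own arrival, which occurs in no other term. Two distinct terms in the last sum are orthogonal, since one has an argument absent from the other. So the $3q^2$ terms are centered and pairwise orthogonal. Each has second moment at most $\mathbb E\|h\|^2$. A block is therefore unbiased, with variance at most $3\mathbb E\|h\|^2/q^2$.

Let $B=\sqrt N/12$, and suppose first that $s\ge2$. Answer a call of size $b$ by averaging $k$ successive blocks, where
$$q=\min\{2b,\lfloor s/2\rfloor\},\qquad k=\lceil4b^2/q^2\rceil\le8b^2/q^2.$$
Different blocks use disjoint, predetermined positions in the stream. Hence (2) holds with $\sigma=0$.

The call stores at most $2q\le s$ examples at a time. It reads $k(2q+2q^2)\le32b^2$ examples. Since $\lfloor s/2\rfloor\ge s/3$, it admits at most $16b^2/q\le8b+48b^2/s$ examples. Over all calls, at most $32B^2\le n$ examples are read, and the number admitted is at most
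$$8B+48B^2/s\le\tfrac23\sqrt{sR}+\tfrac13R\le R.$$

The $q^2$ pairs inside a block can be spread over its $2q^2$ unstored arrivals, giving at most two evaluations per arrival. If $R=s$, all stored examples fit in the buffer together, so they can be taken from the start of the stream.

If $s=1$, average $h$ over $b^2$ disjoint consecutive pairs. In total this reads at most $2B^2\le n$ examples and admits at most $B^2\le R$. ∎

## B Proof of the Optimization Error (Theorem 4)

**Lemma 2.** *Assume (A2), and suppose the calls of Algorithm 1 are answered by a $(B,\sigma)$-estimator. Conditionally on the history before the epoch, its output $w$ satisfies*
$$\mathbb EF(w)-F(w^*)\le\frac{F(x_0)-F(w^*)}8+\eta_K,$$
*where*
$$\eta_K=\frac{16(K+1)^2LD^2}{4^K}+\frac{(G+\sigma)D}{M_K}+\frac{\sigma^2}{8L}.$$

**Proof.** All iterates lie in $\mathcal W$, so every function passed to the estimator is bounded by $2G$. Define
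$$\begin{aligned}l_t(x)&=F(y_t)+\langle\nabla F(y_t),x-y_t\rangle,&\beta_t&=F(x_{\pi(t)})-l_t(x_{\pi(t)}),\\ V_t&=\sum_{r\in P(t)}\|v_t-v_r\|^2,&E_t&=g_t-\nabla F(y_t),\end{aligned}$$
and the nonnegative potential
$$\Phi_t=\gamma\big(F(x_t)-F(w^*)\big)+\tfrac\lambda2\|v_t-w^*\|^2.$$

*Step 1: a deterministic inequality.* We have $x_t-y_t=(v_t-\bar v_t)/(1+\gamma c_t)$ and $c_t\|v_t-\bar v_t\|^2\le V_t$. Hence
$$(1+\gamma c_t)\|x_t-y_t\|^2\le V_t/\gamma,\qquad c_t\|x_t-y_t\|^2\le V_t/\gamma^2.\tag{4}$$
Also $(1+\gamma c_t)x_t=v_t+\gamma\sum_{r\in P(t)}x_r$. Smoothness, the inequality $l_t\le F$ and the identity $L/(2\gamma)=\lambda/8$ give
$$(1+\gamma c_t)F(x_t)\le l_t(v_t)+\gamma\sum_{r\in P(t)}F(x_r)-\gamma\beta_t+\frac\lambda8V_t.$$
By convexity, $l_t(v_t)\le F(w^*)+\langle g_t-E_t,v_t-w^*\rangle$.

The point $v_t$ minimizes $\langle g_t,v\rangle+\frac\lambda2\sum_{r\in P(t)}\|v-v_r\|^2$ over $\mathcal W$. This function is $\lambda c_t$-strongly convex, so
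$$\langle g_t,v_t-w^*\rangle\le\frac\lambda2\sum_{r\in P(t)}\big(\|v_r-w^*\|^2-\|v_t-w^*\|^2\big)-\frac\lambda2V_t.$$
Combining the last three inequalities,
$$F(x_t)-F(w^*)\le\sum_{r\in P(t)}(\Phi_r-\Phi_t)-\gamma\beta_t-\frac{3\lambda}8V_t-\langle E_t,v_t-w^*\rangle.$$
For each $k\le K$, the differences $\Phi_{t-2^k}-\Phi_t$ telescope over the multiples $t$ of $2^k$. Therefore
$$\sum_{t=1}^T\big(F(x_t)-F(w^*)\big)\le(K+1)\Phi_0-\gamma\sum_t\beta_t-\frac{3\lambda}8\sum_tV_t-\sum_t\langle E_t,v_t-w^*\rangle.\tag{5}$$

*Step 2: the reused noise.* Regard $\pi$ as the parent map of a tree on $\{0,\dots,T\}$. For $r\ge1$, the subtree rooted at $r$ is
$$I_r=\{t\le T:r\le t<r+2^{\nu(r)}\}.$$
Let $e_r$ be the answer to call $r$ minus its conditional mean. The conditional means telescope along each path from the root, so
$$E_t=e_0+\sum_{r\ge1:\,t\in I_r}e_r.$$

Since $v_{\pi(r)}$ is determined before call $r$, we have $\mathbb E\langle e_r,v_{\pi(r)}-w^*\rangle=0$. Put $\delta_j=v_j-v_{\pi(j)}$, so that $\|\delta_j\|^2\le V_j$. Summing along paths gives
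$$\sum_{t\in I_r}(v_t-v_{\pi(r)})=\sum_{j\in I_r}|I_j|\,\delta_j.$$
Consequently,
$$-\mathbb E\sum_t\langle E_t,v_t-w^*\rangle\le TD\,\mathbb E\|e_0\|+\mathbb E\sum_{r\ge1}\sum_{j\in I_r}2^{\nu(j)}\|e_r\|\|\delta_j\|.$$

For $j\in I_r$, let $i=\nu(r)-\nu(j)\ge0$. Young's inequality gives
$$2^{\nu(j)}\|e_r\|\|\delta_j\|\le\frac\lambda{16}2^{-i/2}\|\delta_j\|^2+\frac4\lambda2^{i/2}4^{\nu(r)-i}\|e_r\|^2.$$
For fixed $j$, each value of $i$ arises from at most one $r$. For fixed $r$, it arises from at most $2^i$ indices $j$. Since $\sum_{i\ge0}2^{-i/2}<4$, we obtain
$$-\mathbb E\sum_t\langle E_t,v_t-w^*\rangle\le TD\,\mathbb E\|e_0\|+\frac\lambda4\mathbb E\sum_tV_t+\frac1\lambda\sum_{r\ge1}b_r^2\,\mathbb E\|e_r\|^2,\tag{6}$$
where $b_r=4\cdot2^{\nu(r)}$ is the size of call $r$.

*Step 3: cancelling the variance.* A convex $L$-smooth function $\phi$ on $\mathbb R^d$ satisfies
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big).$$
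Apply this to each pair loss, inserting $x_{\pi(r)}$ as an intermediate point:
$$\mathbb E_{Z,Z'}\|\nabla f(y_r)-\nabla f(y_{\pi(r)})\|^2\le4L\beta_r+2L^2\|x_{\pi(r)}-y_{\pi(r)}\|^2.$$
A node $t\ge1$ has at most $\nu(t)\le c_t$ children, and $x_0=y_0$. By (4),
$$\sum_{r\ge1}\|x_{\pi(r)}-y_{\pi(r)}\|^2\le\gamma^{-2}\sum_tV_t.$$
At most $T/2^k$ indices have $\nu(r)=k$, so $\sum_{r\ge1}b_r\le4M_K$. Using (2), $L=\lambda\gamma/4$ and $T\le M_K\le B$, we get
$$\frac1\lambda\sum_{r\ge1}b_r^2\,\mathbb E\|e_r\|^2\le\gamma\,\mathbb E\sum_t\beta_t+\frac\lambda8\mathbb E\sum_tV_t+\frac{T\sigma^2}{8L}.\tag{7}$$

Insert (6) and (7) into the expectation of (5). All the terms in $\beta_t$ and $V_t$ cancel. Finally, (2) gives $\mathbb E\|e_0\|\le(G+\sigma)/M_K$, and
$$\frac{(K+1)\Phi_0}{T}\le\frac{F(x_0)-F(w^*)}8+\frac{16(K+1)^2LD^2}{T^2}.$$
Dividing by $T$ and applying Jensen's inequality proves the lemma. ∎

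**Proof of Theorem 4.** (a) If $B<10$, the trivial bound $GD$ suffices. Otherwise let $J$ be the last epoch. Epoch $K$ spends at most $5M_K$, and $2M_K\le M_{K+1}\le4M_K$. The total budget spent is therefore at most $10M_J\le B$, and $M_J>B/40$.

Since $\eta_K\le4^{J-K}\eta_J$, Lemma 2 gives
$$\mathbb EF(\hat w)-F(w^*)\le8^{-(J+1)}GD+\sum_{K=0}^J8^{-(J-K)}\eta_K\le\frac{GD}{M_J}+2\eta_J.$$
The claim follows from $(J+1)^2/4^J=(J+1)^4/M_J^2$ and $J+1\le\log_2B$.

(b) The envelope $f_L$ is convex and $L$-smooth on $\mathbb R^d$. Its gradient at $w$ is $L(w-u)$, where $u$ is the minimizer in its definition. For $w\in\mathcal W$, strong convexity of that minimization gives
$$L\|w-u\|^2\le f(w;z,z')-f(u;z,z')\le G\|w-u\|.$$
Hence $f_L$ satisfies (A2). Lipschitz continuity also gives $f-G^2/(2L)\le f_L\le f$ on $\mathcal W$. Apply part (a) to $f_L$, add $G^2/(2L)$, and substitute the stated value of $L$. ∎

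## C Proofs of the Excess Generalization Error (Theorems 1–3)

**Proof of Theorems 1 and 2.** Apply Theorem 4 with the estimator of Lemma 1, so that $B=\sqrt N/12$ and $\sigma=0$. One evaluation of $h$ costs at most two gradients of $f$ or of $f_L$. ∎

For Theorem 3, we first treat a test that sees only the pairs it queries. We then reduce a learner with access to raw examples to such a test. Let
$$Y_{ij}=\theta+a_i+a_j+e_{ij}\qquad(i<j),\tag{8}$$
where the $a_i$ and $e_{ij}$ are independent standard normal variables. For a set $E$ of pairs from $\{1,\dots,n\}$, define
$$\mathcal I(E)=\min_{u\in\mathbb R^n}\Big\{\sum_iu_i^2+\sum_{\{i,j\}\in E}(1-u_i-u_j)^2\Big\}.$$

**Lemma 3.** *Let $\theta$ be uniform on $\{\pm\theta_0\}$. Suppose a randomized test adaptively reads entries of $Y$, and the set $E$ it reads always satisfies $\mathcal I(E)\le\theta_0^{-2}$. Then it misidentifies $\theta$ with probability at least $1/(4e)$.*

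**Proof.** Fix the test's randomness, and assume it reads no entry twice. Its answer sequence $y$ determines $E$. Let $X$ be the edge–vertex incidence matrix of $E$ and put $\Sigma=I+XX^\top$. Multiplying the successive conditional densities shows that the transcript density $p_\theta(y)$ is the $\mathcal N(\theta\mathbf1,\Sigma)$ density at $y$.

Solving the least-squares problem gives $\mathcal I(E)=\mathbf1^\top\Sigma^{-1}\mathbf1$. Thus
$$\sqrt{p_{\theta_0}p_{-\theta_0}}=p_0\,e^{-\theta_0^2\mathcal I(E)/2}\ge e^{-1/2}p_0.$$
By the Cauchy–Schwarz inequality,
$$\int\min\{p_{\theta_0},p_{-\theta_0}\}\ge\frac12\Big(\int\sqrt{p_{\theta_0}p_{-\theta_0}}\Big)^2\ge\frac1{2e}.$$
The error probability is at least half of this integral. ∎

We also use the decay of entropy along the Ornstein–Uhlenbeck semigroup [3, Chapter 5]. Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^m$. If $\xi'\sim\mathcal N$ is independent of a random vector $\xi$, and $0\le\kappa\le1$, then
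$$\mathrm{KL}\big(\kappa\xi+\sqrt{1-\kappa^2}\,\xi'\,\big\|\,\mathcal N\big)\le\kappa^2\,\mathrm{KL}(\xi\,\|\,\mathcal N).\tag{9}$$

**Proof of Theorem 3.** Put $\theta_0=(2N)^{-1/2}$, $U=Cn^2(\Lambda+n)$ and $m=U^7$, where $C$ is a sufficiently large absolute integer.

*Step 1: the instance.* Draw $\theta$ uniformly from $\{\pm\theta_0\}$, and draw the array (8) on $U$ indices. Let $H$ be the symmetric matrix with entries $\operatorname{sign}Y_{ij}$ and zero diagonal. The matrix $I+U^{-2}H$ has smallest eigenvalue at least $1-1/U$.

Draw $\zeta_1,\dots,\zeta_U\in\mathbb R^m$ so that, given $Y$ and $\theta$, the $m$ coordinate vectors $(\zeta_{1k},\dots,\zeta_{Uk})$ are independent with law $\mathcal N(0,I+U^{-2}H)$. Let $\rho$ be uniform on these points. Then
$$F(w)=G\mu w_1,\qquad \mu=U^{-2}\sum_{i,j}\operatorname{sign}\langle\zeta_i,\zeta_j\rangle.$$

Given $H$, an off-diagonal inner product has mean $mH_{ij}/U^2$ and variance at most $2m$. By Chebyshev's inequality and a union bound, all their signs agree with $H$ with probability at least $1-1/U$. In that case $\mu$ is within $2/U$ of the average $\bar H$ of the off-diagonal entries.

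Given $\theta$, the variable $\operatorname{sign}(\theta)\bar H$ has mean $\mathbb P(|\mathcal N(0,3)|\le\theta_0)\ge\theta_0/3$. Its variance is at most $4/U$, since disjoint pairs are independent. As $\theta_0^2\ge1/(2n)$, for large $C$ we get
$$\mathbb P\big(\operatorname{sign}(\theta)\,\mu\ge\theta_0/4\big)\ge0.99.\tag{10}$$

The stream repeats an index with probability at most $n^2/U\le0.01$. Given no repetition, exchangeability shows that $(\theta,z_1,\dots,z_n)$ has the law of $(\theta,\zeta_1,\dots,\zeta_n)$. We analyze the learner on the latter stream.

*Step 2: discarded examples can be forgotten.* Fix $H$ and the seed. The learner's state consists of the buffered vectors and a label $\omega$. The label records the working memory and the set $\mathcal B$ of buffered indices, so it takes at most $2^{\Lambda+n}$ values. Let $\mathsf P_t$ be the law of the state after step $t$.

Define a transition kernel $\mathsf K_t$ as follows. From a state with buffered vectors $x_{\mathcal B}$, draw a vector from the Gaussian conditional law of $\zeta_t$ given $\zeta_{\mathcal B}=x_{\mathcal B}$, treating $\mathcal B$ as fixed. Then apply the learner's update to that vector. We claim that
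$$\mathrm{TV}(\mathsf P_t,\mathsf P_{t-1}\mathsf K_t)\le\sqrt{(\Lambda+n)/U}.\tag{11}$$

Fix a label $\omega$ and its index set $\mathcal B$. Let $A_\omega$ be the event that the label after step $t-1$ equals $\omega$. This event is determined by $\zeta_{<t}$. Gaussian regression gives
$$\zeta_t=\mathbb E[\zeta_t\mid\zeta_{\mathcal B}]+\varsigma\big(\kappa\xi+\sqrt{1-\kappa^2}\,\xi'\big).$$
Here $\xi$ is a standard Gaussian vector that is a linear function of $\zeta_{<t}$ and is independent of $\zeta_{\mathcal B}$; it is omitted if $\kappa=0$. The standard Gaussian vector $\xi'$ is independent of $\zeta_{<t}$. The conditional variances satisfy $\varsigma^2\le1$ and $\varsigma^2(1-\kappa^2)\ge1-1/U$. Hence $\kappa^2\le1/U$.

Let $p_\omega=\mathbb P(A_\omega\mid\zeta_{\mathcal B})$. Given $\zeta_{\mathcal B}$ and $A_\omega$, the law of $\xi$ has density at most $1/p_\omega$ with respect to $\mathcal N$. By (9),
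$$\mathrm{KL}\big(\mathrm{Law}(\zeta_t\mid\zeta_{\mathcal B},A_\omega)\,\big\|\,\mathrm{Law}(\zeta_t\mid\zeta_{\mathcal B})\big)\le\frac1U\log\frac1{p_\omega}.$$
Averaging over the state, and using data processing and the concavity of $p\log(1/p)$, we obtain
$$\mathrm{KL}(\mathsf P_t\|\mathsf P_{t-1}\mathsf K_t)\le\frac1U\sum_\omega\mathbb E\Big[p_\omega\log\frac1{p_\omega}\Big]\le\frac1U\sum_\omega\mathbb P(A_\omega)\log\frac1{\mathbb P(A_\omega)}\le\frac{\Lambda+n}U.$$
Pinsker's inequality proves (11). Kernels contract total variation, so $\mathsf P_n$ is within $n\sqrt{(\Lambda+n)/U}\le0.01$ of $\mathsf P_0\mathsf K_1\cdots\mathsf K_n$.

*Step 3: reduction to pair queries.* Applying $\mathsf K_t$ requires only the entries of $H$ on $\mathcal B\cup\{t\}$. A test can therefore simulate the chain by reading $Y_{it}$ for $i\in\mathcal B$ at each step $t$. Pairs within $\mathcal B$ were read when their later member arrived.

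Let $E$ be the set of pairs read, and let $u$ be the indicator vector of the admitted indices. Every pair in $E$ has an admitted endpoint. At most $sR$ pairs have two, because each index has at most $s$ earlier neighbors. Hence $\mathcal I(E)\le R+sR$. Taking $u\equiv1/2$ instead gives $\mathcal I(E)\le n/4$. Thus $\mathcal I(E)\le2N=\theta_0^{-2}$.

Let the test guess that $\theta$ has the sign opposite to that of $\hat w_1$. If it errs, then $\theta\hat w_1\ge0$. By Lemma 3, (10) and the two approximations above, the original experiment satisfies both
$$\theta\hat w_1\ge0\qquad\text{and}\qquad\operatorname{sign}(\theta)\mu\ge\theta_0/4$$
with probability at least $1/(4e)-0.03>0.06$. On this event the excess risk is $G(\mu\hat w_1+|\mu|D/2)\ge GD\theta_0/8$.

The expected excess risk, averaged over $\rho$, is therefore at least $0.06\,GD\theta_0/8\ge GD/(200\sqrt N)$. Some $\rho$ attains this bound. ∎

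## D Proof of the Privacy and Utility Guarantees (Theorem 5)

**Proof of part (a).** If $\Psi=1/\sqrt s$, use ordinary projected SGD on disjoint public pairs; the case $s=1$ is trivial. Otherwise put
$$B=\min\{s/2,\ \epsilon\sqrt{n/d}\},$$
so that $1/B\le2\Psi$. By Theorem 4, it suffices to implement a $(B,O(G))$-estimator privately.

We use the following result of Duchi, Jordan and Wainwright [6]. For $\epsilon\le1$, there is an $\epsilon$-locally private channel on the Euclidean ball of radius $\varrho$ that is unbiased and has output norm at most $C_0\varrho\sqrt d/\epsilon$. Here $C_0$ is an absolute constant.

For a call $\mathrm{Est}(h,b)$, take two groups $A,A'$ of $b$ unused public examples each. Take also $n_b=\lfloor nb/B\rfloor$ unused users. Since $B\le n$, we have $n_b\ge nb/(2B)$. Each of these users applies the channel to
$$\varphi(z)=\frac1b\sum_{a\in A}h(a,z)+\frac1b\sum_{a'\in A'}h(z,a'),\qquad\|\varphi(z)\|\le4G.$$
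The server averages their messages and subtracts $b^{-2}\sum_{a,a'}h(a,a')$. In total, at most $s$ public examples and $n$ users are used. Each user sends at most one message, so the protocol is $\epsilon$-locally private.

Given $A$ and $A'$, the answer has mean $\mathbb Eh-b^{-2}\sum_{a,a'}h_{12}(a,a')$, in the notation of Appendix A. It is therefore unbiased, and its variance is at most
$$\frac{\mathbb E\|h\|^2}{b^2}+\frac{16C_0^2G^2d}{\epsilon^2n_b}\le\frac{\mathbb E\|h\|^2}{b^2}+\frac{32C_0^2G^2}{bB}.$$
This is (2) with $\sigma=6C_0G$. ∎

**Proof of part (b).** We prove lower bounds of orders
$$\frac{GD}{s}\qquad\text{and}\qquad\frac{GD}{\sqrt{s+n\epsilon^2/d}}.$$
The larger of the two is $\Omega(GD\Psi)$.

*The first bound.* We simulate any protocol by an $(s,s)$-learner on a stream of length $s+n$. The learner stores the public examples and compresses the messages by rejection sampling, in the spirit of [4].

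Fix a reference point $z_0$. When the example $z$ of user $t$ arrives, the seed generates $k$ independent candidates from $Q_t(\cdot\mid z_0)$. Each candidate $o$ is accepted with probability
$$e^{-\epsilon}\frac{dQ_t(\cdot\mid z)}{dQ_t(\cdot\mid z_0)}(o)\le1.$$
The learner records the index of the first accepted candidate, or records failure. Failure has probability $(1-e^{-\epsilon})^k$. Given success, the chosen candidate has law $Q_t(\cdot\mid z)$.

The whole transcript can be recomputed from the seed, the buffer and these indices. So $\Lambda=n\lceil\log_2(k+1)\rceil$ bits suffice. Choose $k$ such that $n(1-e^{-\epsilon})^k\le1/(400s)$. This choice does not depend on the protocol.

Theorem 3 gives the simulating learner excess risk at least $GD/(200s)$ for some $\rho$. Excess risk never exceeds $GD$, so the protocol's expected excess risk is at least $GD/(400s)$.

*The second bound.* This is the usual pointwise obstruction (compare [6, 12]); we include the argument. Let $\mathcal Z=\{\pm1\}^d$ and $f(w;z,z')=-G\langle w,z\rangle/\sqrt d$. For $\tau\in\{\pm1\}^d$, let $\rho_\tau$ have independent coordinates with means $\delta\tau_j$, where $\delta\le1/2$. Then $w^*=D\tau/(2\sqrt d)$, and
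$$F(w)-F(w^*)\ge\frac{G\delta}{D}\|w-w^*\|^2\ge\frac{GD\delta}{4d}\,\big|\{j:w_j\tau_j\le0\}\big|.\tag{12}$$

Let $\tau^j$ be $\tau$ with coordinate $j$ flipped. Under $\rho_\tau$, the functions $\phi_j=d\rho_{\tau^j}/d\rho_\tau-1$ are centered and orthogonal, with $\mathbb E\phi_j^2=4\delta^2/(1-\delta^2)\le6\delta^2$.

A private channel $Q$ has a density $q(o\mid z)\in[e^{-\epsilon},e^\epsilon]$ relative to $Q(\cdot\mid z_0)$. Bounding KL divergence by $\chi^2$ divergence and applying Bessel's inequality gives
$$\sum_j\mathrm{KL}(Q\rho_\tau\|Q\rho_{\tau^j})\le e^\epsilon\int\sum_j\big(\mathbb E_\tau[q(o\mid Z)\phi_j(Z)]\big)^2\,Q(do\mid z_0)\le6\delta^2e^\epsilon(e^\epsilon-1)^2.$$

Let $\mathsf M_\tau$ be the joint law of the public examples and the transcript. Each public example contributes at most $6\delta^2$ to each divergence. The chain rule therefore gives
$$\frac1d\sum_j\mathrm{KL}(\mathsf M_\tau\|\mathsf M_{\tau^j})=O\big(\delta^2(s+n\epsilon^2/d)\big).$$

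Take $\delta=c\,(s+n\epsilon^2/d)^{-1/2}$ for a sufficiently small absolute constant $c$. By Pinsker's inequality, the total variation distance between $\mathsf M_\tau$ and $\mathsf M_{\tau^j}$, averaged over $j$ and $\tau$, is at most $1/2$. For uniform $\tau$, the expected number of coordinates with $\hat w_j\tau_j\le0$ is then at least $d/4$. By (12), the expected excess risk is at least $GD\delta/16$ for some $\tau$. ∎
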